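\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}

\begin{document}

\title{$(m,k)$--firm constraints and arbitrary schedulers:\\ exact worst-case period and feasibility horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long the schedules of $(m,k)$--firm periodic tasks must be when the scheduler can be chosen freely. Tasks are synchronous and non-preemptive, have constrained deadlines, and share one processor. Let $N=\prod_i\binom{k_i}{m_i}$, and let $W$ be the largest coefficient of the product of Gaussian polynomials $\prod_i\gauss{k_i}{m_i}$. We first prove two upper bounds: (i) every feasible system has a feasible schedule whose period is at most $W$ hyper-periods, and (ii) a system that can be scheduled for $N$ hyper-periods is feasible. We then show that neither bound can be lowered, even by one hyper-period, for any list of constraints, if polynomially many hard tasks may be added. Finally, we show that a fixed (large) number of unit tasks, with hyper-period $1$, can force every periodic feasible schedule to have period $2^{\Omega(k)}$, where $k$ is the largest window.
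\end{abstract}

\section{Introduction}

A periodic task with an $(m,k)$--firm constraint may lose jobs, as long as every $k$ consecutive jobs include $m$ that meet their deadline~\cite{HR}. Whether a job may be lost depends on the last $k$ outcomes, called the $k$-sequence of the task. These sequences carry information from one hyper-period $P$ to the next. Goossens~\cite{Go} showed that a schedule built by the Distance Based Priority (DBP) scheduler need not repeat after $P$ time units. He bounded its period by
\begin{equation}\label{eq:old}
P\times\prod_{i=1}^n\ \sum_{j=m_i}^{k_i}\binom{k_i}{j},
\end{equation}
and obtained an exact test that simulates at most this long. His argument applies to every deterministic memoryless scheduler. It leaves open where long periods come from. If they come from the scheduler, a better scheduler or better initial $k$-sequences might remove them. We show that they can come from the constraints, and we determine exactly how far~\eqref{eq:old} can be lowered by choosing the best schedule.

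\paragraph{Related research.}
Quan and Hu~\cite{QH} schedule firm tasks with fixed patterns of mandatory jobs, and Kluge~\cite{Kl} compares DBP with other schedulers. Small automata for a firm constraint are known; see Vreman et al.~\cite{VPM}. Dominance between states has been used to prune schedulability tests by Geeraerts et al.~\cite{GGL}.

Tasks with unit period and unit execution time give the pinwheel problem when every $m_i=1$. For that problem Holte et al.~\cite{Ho} bound the period by $\prod_i k_i$. Baruah and Lin~\cite{BL} study general $m_i$. The pinwheel problem was recently proved NP-hard~\cite{KM}, strongly NP-hard~\cite{KLS}, and PSPACE-complete (Fotakis et al.~\cite{Fo}). These reductions use a growing number of tasks. We know of no earlier lower bound that matches an upper bound on the shortest period for general $(m_i,k_i)$, nor of one that is exponential in the windows for a fixed number of tasks.

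\paragraph{This research.}
Let $K=\sum_i k_i$, let $N=\prod_i\binom{k_i}{m_i}$, and let $W$ be the largest coefficient of $\prod_i\gauss{k_i}{m_i}$. Hard tasks change neither $N$, nor $W$, nor the product in~\eqref{eq:old}. We fix any list of constraints and consider the systems made of tasks with these constraints and of additional hard tasks. Over these systems:
\begin{itemize}
\item[(i)] the worst case of the shortest feasible period is exactly $W$ hyper-periods;
\item[(ii)] the largest number of hyper-periods that an infeasible system can survive is exactly $N-1$.
\end{itemize}
The extremal systems have two harmonic periods and $O(K^4)$ hard tasks. Since $W\ge N/(1+K^2/4)$, a scheduler may need all but $O(\log K)$ of the $\log_2N$ bits that describe the relevant history. We also show that
\begin{itemize}
\item[(iii)] a fixed number of tasks with $T_i=C_i=D_i=1$ can force a period $2^{\Omega(k)}$, where $k=\max_ik_i$.
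\end{itemize}
For such systems~\eqref{eq:old} is $2^{O(k)}$, so it is optimal up to a constant factor in the exponent.

Our lower bounds hold for every feasible schedule, whichever scheduler and initial $k$-sequences produce it. We do not claim that DBP can schedule our systems.

\paragraph{Organization.}
Section~\ref{sec:def} fixes the model, and Section~\ref{sec:order} orders the $k$-sequences. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:exact} shows that they are exact. Section~\ref{sec:unit} treats unit tasks, and Section~\ref{sec:concl} concludes.

\section{Definitions and assumptions}\label{sec:def}

We use the model of~\cite{Go}. Task $\tau_i$ has integer parameters $T_i$, $C_i$, $D_i\le T_i$ and $1\le m_i\le k_i$. It releases a job at each time $0,T_i,2T_i,\dots$, due $D_i$ time units later. It is \emph{hard} if $m_i=k_i=1$. The hyper-period $P$ is the least common multiple of the $T_i$.

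A \emph{schedule} either drops a job or gives it $C_i$ consecutive slots between its release and its deadline. No slot is used twice, and slots may stay idle. The \emph{outcome word} of a task has a $1$ for each executed job and a $0$ for each dropped job, oldest first.

\begin{Definition}[Validity and feasibility]
A word is \emph{valid} for $\tau_i$ if each of its factors of length $k_i$ contains at least $m_i$ ones. A finite or infinite schedule is \emph{valid from} the initial $k$-sequences $(w_i)$ if, for each $i$, the word $w_i$ followed by the outcome word of $\tau_i$ is valid. An infinite schedule is \emph{feasible} if all its outcome words are valid. A system is feasible if it has a feasible schedule.
\end{Definition}

An infinite schedule is feasible if and only if it is valid from $(1^{k_i})$.

\begin{Definition}[Period and block]
An integer $L>0$ is a \emph{period} of a schedule if, for all large $t$, slots $t$ and $t+L$ go to the same task or are both idle. A \emph{block} is a schedule of the jobs released in $[0,P)$.
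\end{Definition}

Since $D_i\le T_i$, a schedule is simply a sequence of blocks.

\section{Study of the $k$-sequences}\label{sec:order}

Write $s_\ell(w)$ for the number of ones among the last $\ell$ letters of a word $w$.

\begin{Definition}[State and dominance]
A \emph{state} of $\tau_i$ is a word of length $k_i$ with exactly $m_i$ ones. The state of a valid word of length at least $k_i$ is obtained from its last $k_i$ letters by turning all but the last $m_i$ ones into zeros. We write $x\preceq y$ if $s_\ell(x)\le s_\ell(y)$ for all $\ell\le k_i$. A state of the system is a tuple of task states. The set $\St$ of these tuples is ordered componentwise.
\end{Definition}

\begin{Lemma}[Dominance]\label{lem:dom}
Fix a task with constraint $(m,k)$.
\begin{itemize}
\item[(a)] For states $x,y$, the word $xy$ is valid if and only if $y\preceq x$.
\item[(b)] Let the valid words $w,w'$ have states $x\preceq x'$. If $wu$ is valid, then so is $w'u$, and the state of $w'u$ dominates that of $wu$.
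\end{itemize}
\end{Lemma}

\begin{proof}
(a) The window of $xy$ that has $\ell$ letters in $x$ contains $s_\ell(x)+m-s_\ell(y)$ ones.

(b) We have $s_\ell(x)=\min(m,s_\ell(w))$, and likewise for $x'$. Hence $\min(m,s_\ell(wv))\le\min(m,s_\ell(w'v))$ for every word $v$ and every $\ell\le k$. Apply this to the prefixes $v$ of $u$.
\end{proof}

The state of $1^k$ is the greatest one. This gives a contrast with DBP, for which $1^k$ is not optimal~\cite{Go}.

\begin{Observation}[Optimality of $1^k$]
When the scheduler is free, no initial $k$-sequences are better than $(1^{k_i})$.
\end{Observation}

We have $|\St|=N$. The \emph{rank} of a state is the sum of the indices of its ones, shifted so that the least rank is $0$. A \emph{level} is the set of all states of one rank. If $x\prec y$, then $x$ has smaller rank, so each level is an antichain. The number of states of rank $j$ is the coefficient of $q^j$ in
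\[
\prod_{i}\gauss{k_i}{m_i},\qquad\text{where}\quad \gauss{k}{m}=\prod_{j=1}^{m}\frac{1-q^{k-m+j}}{1-q^{j}}.
\]
Thus $W$ is the size of a largest level. There are at most $1+K^2/4$ levels, so $W\ge N/(1+K^2/4)$.

The states of one task form the lattice of partitions that fit in an $m\times(k-m)$ rectangle. Stanley~\cite{St} proved that this lattice is rank-symmetric, rank-unimodal and strongly Sperner. Products preserve the conjunction of these three properties~\cite{Ca,PSS}. We use the following consequence.

\begin{Theorem}[\cite{St,Ca,PSS}]\label{thm:sperner}
No antichain of $\St$ has more than $W$ elements.
\end{Theorem}

\begin{Example}\label{ex:24}
The states of a $(2,4)$--firm task are ordered as
\[
1100\prec1010\prec\{0110,\,1001\}\prec0101\prec0011,
\]
with $0110$ and $1001$ incomparable. So $N=6$ and $W=2$. Table~\ref{tab} gives more values.
\end{Example}

\begin{table}[ht]
\centering
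\begin{tabular}{|lrrr|}
\hline
Constraints & Product in~\eqref{eq:old} & $N$ & $W$\\
\hline
$(2,4)$ & 11 & 6 & 2\\
$(2,4),(3,4)$ & 55 & 24 & 5\\
$(4,8)$ & 163 & 70 & 8\\
$(10,20)$ & 616666 & 184756 & 5448\\
$r$ times $(1,2)$ & $3^r$ & $2^r$ & $\binom{r}{\lfloor r/2\rfloor}$\\
\hline
\end{tabular}
\caption{The three bounds, in hyper-periods.\label{tab}}
\end{table}

\section{The periodicity of feasible schedules}\label{sec:upper}

Write $x\to y$ if some block is valid from $x$ and ends in a state that dominates $y$. A valid schedule gives a walk in this graph. Conversely, by Lemma~\ref{lem:dom}(b), the blocks along a walk from $x$ form a schedule that is valid from $(1^{k_i})$. The same lemma shows that $x'\succeq x$ and $x\to y$ imply $x'\to y$.

\begin{Theorem}[Upper bounds]\label{thm:upper}
If a system has a schedule of $N$ blocks that is valid from $(1^{k_i})$, then it is feasible. Every feasible system has a feasible schedule that repeats from time $0$ with period $pP$, for some $p\le W$.
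\end{Theorem}

\begin{proof}
A walk of $N$ steps repeats a state, so the graph has a cycle. Take a shortest cycle $x_0\to x_1\to\dots\to x_{p-1}\to x_0$, with indices modulo $p$. Repeating its blocks gives a feasible schedule of period $pP$.

Suppose that $x_i\succeq x_j$ with $i\ne j$. Then $x_i\to x_{j+1}$, and $x_{j+1}\to\dots\to x_i\to x_{j+1}$ is a shorter cycle. So the $p$ states form an antichain, and $p\le W$ by Theorem~\ref{thm:sperner}.
\end{proof}

\section{Exactness of the bounds}\label{sec:exact}

Fix constraints $(m_i,k_i)$, $1\le i\le r$, with $m_i<k_i$ and $k_1\le\dots\le k_r=k$. The symbols $\St$, $K$, $N$ and $W$ refer to these $r$ tasks, which we call \emph{firm}. A hard task has a single state and can be left out of $\St$.

\subsection{Realizing an arbitrary relation}

We show that hard tasks can impose any rule on the passage from one hyper-period to the next. To count the hard tasks, we describe the rule by a graph.

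\begin{Definition}[Diagram]
A \emph{diagram} is an acyclic directed multigraph with a source (no entering arc) and a sink (no leaving arc). Each arc assigns bits to some of the $2K$ letters of a pair $(a,a')\in\St^2$. Along every source--sink path, each letter is assigned exactly once. The diagram \emph{describes} the set of pairs spelled by these paths. Its \emph{size} is its number of nodes and arcs.
\end{Definition}

Every relation $R\subseteq\St^2$ is described by $|R|$ parallel arcs.

\begin{Theorem}[Realization]\label{thm:real}
Let a diagram of size $\sigma$ describe a nonempty relation $R\subseteq\St^2$. There is a system with $r$ firm tasks having the given constraints, $O(\sigma+K)$ hard tasks, two harmonic periods, and parameters of $O((\sigma+K)\log(\sigma+K))$ bits, such that for every state $x$:
\begin{itemize}
\item[(a)] for each block that is valid from $x$, there is a pair $(a,a')\in R$ with $a\preceq x$ such that the first $k_i$ outcomes of $\tau_i$ spell $a_i$ and its last $k_i$ outcomes spell $a'_i$, for all $i\le r$;
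\item[(b)] each pair $(a,a')\in R$ with $a\preceq x$ arises from such a block.
\end{itemize}
\end{Theorem}

\begin{proof}
We use two classical devices: cutting time into bins~\cite{GJ}, and writing sets as digits of numbers~\cite{Ka}.

\emph{Bins.} Put $B=4k+1$. We choose capacities $\kappa_0,\dots,\kappa_{B-1}$ below, and set $T=2\max_b\kappa_b+2$ and $P=BT$. A hard task with period $T$, execution time $1$ and deadline $1$ cuts a block into the \emph{bins} $[bT+1,(b+1)T)$, $0\le b<B$. Every other executed job lies inside one bin.

For each $b$, a hard \emph{anchor} has period $P$, deadline $(b+1)T$ and execution time $T-1-\kappa_b$. Two anchors do not fit in one bin. By induction on $b$, anchor $b$ lies in bin $b$ and leaves $\kappa_b$ slots there.

The firm task $\tau_i$ has $T_i=D_i=T$ and $C_i=2^{i-1}$, so it has one job per bin. A \emph{position} is a pair $(i,b)$ with $b<k_i$ or $b\ge B-k_i$. We identify the $2K$ positions with the letters of $(a,a')$.

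\emph{Items.} Let $E$ consist of the positions, an element $v^+$ for each node $v$ other than the sink, and an element $v^-$ for each node other than the source. An \emph{item} has a set $X\subseteq E$ and an integer \emph{extra} $\varphi$. The items are:
\begin{itemize}
\item for each position $(i,b)$, a \emph{light} and a \emph{heavy} item, both with set $\{(i,b)\}$;
\item for each arc $(u,v)$, an item whose set consists of $u^+$, $v^-$ and the positions to which the arc assigns $1$;
\item for each node $v$ other than the source and the sink, a \emph{bypass} item with set $\{v^-,v^+\}$.
\end{itemize}
The heavy item of $(i,b)$ has extra $2^{i-1}$. All other extras are $0$.

Let $\beta$ be the number of items plus one. Number the elements of $E$ from $0$, and put $\val(X)=\sum_{e\in X}\beta^e$ and $Z=B2^r$. Each item is a hard task with period and deadline $P$ and execution time $Z\val(X)+\varphi$.

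Let $E_b$ be the set of positions in bin $b$. We set $\kappa_b=Z\lambda_b+\mu_b$, where
\[
(\lambda_b,\mu_b)=
\begin{cases}
(\val(E),\,0) & \text{if } b=2k \text{ (the \emph{check} bin)},\\
(\lambda,\,Z-1) & \text{if } b=k \text{ (the \emph{spare} bin)},\\
(\val(E_b),\,2^r-1) & \text{otherwise.}
\end{cases}
\]
The integer $\lambda$ is chosen so that $\sum_b\lambda_b$ is the total value of all items. Bins $k$ and $2k$ contain no position. The bounds on the number of tasks and of bits are immediate.

\emph{Proof of (b).} Take a path that spells $(a,a')$. Put in the check bin the arcs of the path, the bypass items of the nodes off the path, and the light items of the positions with bit $0$. Their sets partition $E$, so they fill that bin. For each position $(i,b)$, put in bin $b$ its heavy item if its bit is $0$, and its light item otherwise.

The remaining items have total value $\lambda$; as $R$ is nonempty, this shows that $\lambda\ge0$. They go to the spare bin. Their extras and the $r$ firm jobs of that bin take at most $(2k+1)(2^r-1)<Z$ further slots, so they fit.

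There is now room for every firm job, except those of the check bin and those at positions with bit $0$. The outcome word of $\tau_i$ is
\[
a_i\;1^{2k-k_i}\;0\;1^{2k-k_i}\;a'_i .
\]
It is valid, because $a_i$ and $a_i'$ have $m_i$ ones each and $m_i<k_i$. It may follow $x_i$ by Lemma~\ref{lem:dom}(a).

\emph{Proof of (a).} Since $\mu_b<Z$, the items in bin $b$ have total value at most $\lambda_b$. All items are executed, so equality holds in every bin. Consequently the extras and the executed firm jobs in bin $b$ total at most $\mu_b$. Sums of values produce no carry in base $\beta$. So the sets in the check bin partition $E$, and the sets in a bin $b\notin\{k,2k\}$ partition $E_b$.

Consider the arcs in the check bin. One leaves the source and one enters the sink. Every other node has either one entering and one leaving arc, or none. By acyclicity they form a source--sink path, which spells some $(a,a')\in R$.

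A position $(i,b)$ with bit $0$ is not covered by these arcs. The check bin has no room for a heavy item, so it holds the light item of $(i,b)$. Bin $b$ must also cover $(i,b)$, and it cannot hold an arc. So it holds the heavy item. Therefore
\begin{equation}\label{eq:room}
\text{the firm jobs executed in bin $b$ take at most }\ 2^r-1-\sum_{i:\ (i,b)\text{ has bit }0}2^{i-1}\ \text{ slots}
\end{equation}
for every bin $b$ that contains a position.

We show, for $i=r,r-1,\dots,1$, that the outcomes of $\tau_i$ at its positions equal their bits. Let $(i,b)$ have bit $0$. For $j>i$ we have $k_j\ge k_i$, so $(j,b)$ is a position, and by induction that job is executed exactly when its bit is $1$. By~\eqref{eq:room}, at most $2^{i-1}-1$ slots remain, so the job of $\tau_i$ is dropped. The first $k_i$ jobs of $\tau_i$ must include $m_i$ executed ones, and $a_i$ has only $m_i$ ones. So these outcomes spell $a_i$. In the same way the last $k_i$ outcomes spell $a_i'$. Finally, $x_ia_i$ is valid, so $a_i\preceq x_i$.
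\end{proof}

\subsection{Exact period and exact horizon}

We now read a system state as one word of length $K$, by concatenation, and use the lexicographic order $\le_{\rm lex}$. If $x\preceq y$, then each prefix of $y$ has at most as many ones as the corresponding prefix of $x$. Hence $y\le_{\rm lex}x$.

\begin{Lemma}[Successors]\label{lem:succ}
Let $X$ be $\St$ or a level of $\St$. The set of pairs $(a,a')$ in which $a'$ is the lexicographic successor of $a$ in $X$ is described by a diagram of size $O(K^4)$.
\end{Lemma}

\begin{proof}
Let $u$ be a prefix of a word of $X$. Its set of completions depends only on its length, its number of ones, and the sum of the indices of its ones. Take one node for each of the $O(K^4)$ triples that occur, with the empty prefix as source, and add a sink.

If $u\varepsilon$ is also a prefix, with $\varepsilon\in\{0,1\}$, add an arc from the node of $u$ to that of $u\varepsilon$. It assigns $\varepsilon$ to the next letter of both $a$ and $a'$. If $u0$ and $u1$ are both prefixes, add an arc to the sink. It finishes $a$ with $0$ and the greatest completion of $u0$, and it finishes $a'$ with $1$ and the least completion of $u1$. The pairs spelled are exactly the consecutive ones.
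\end{proof}

\begin{Theorem}[Exactness]\label{thm:exact}
For every nonempty list of constraints with $1\le m_i<k_i$, there are two systems, each made of firm tasks with these constraints and $O(K^4)$ hard tasks, and each with two harmonic periods, such that:
\begin{itemize}
\item[(a)] the first is feasible, and every period of every feasible schedule is a multiple of $WP$;
\item[(b)] the second is infeasible, but has a schedule of $N-1$ blocks that is valid from $(1^{k_i})$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Let $X$ be a largest level. Let $\pi$ map each word of $X$ to its lexicographic successor, and the last word to the first. Apply Theorem~\ref{thm:real} to $R=\{(a,\pi(a)):a\in X\}$, using the diagram of Lemma~\ref{lem:succ} with one more arc. Following $\pi$ gives a feasible schedule.

In any feasible schedule, block number $t$ spells a pair $(a^t,\pi(a^t))$, and $a^{t+1}\preceq\pi(a^t)$. Since $X$ is an antichain, $a^{t+1}=\pi(a^t)$. Let $L$ be a period. An anchor executes $L/P$ jobs per period, so $P$ divides $L$. Then $\pi^{L/P}$ has a fixed point, so $W$ divides $L/P$.

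(b) Apply Theorem~\ref{thm:real} to the successor relation of $\St$. The state of $(1^{k_i})$ is lexicographically the first, so we can run through all $N$ states in $N-1$ blocks. In any valid schedule, the pairs $(a^t,a'^t)$ satisfy $a^{t+1}\preceq a'^t$. Hence $a^{t+1}\ge_{\rm lex}a'^t>_{\rm lex}a^t$. No $a^t$ is the last state, so there are at most $N-1$ blocks.
\end{proof}

\begin{Example}
For one $(2,4)$--firm task, the relation in part (a) exchanges the two incomparable states of Example~\ref{ex:24}. The schedule built above alternates between the outcome words
\[
0110\,1111\,0\,1111\,1001\qquad\text{and}\qquad1001\,1111\,0\,1111\,0110 .
\]
\end{Example}

Say that a scheduler has $j$ \emph{memory states} if, at the start of each hyper-period, one of $j$ values determines both the next block and the next value. It may use a clock modulo $P$ and arbitrarily large precomputed tables.

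\begin{Corollary}[Memory]
Every feasible system can be scheduled with $W$ memory states. The system of Theorem~\ref{thm:exact}(a) cannot be scheduled with fewer.
\end{Corollary}

\begin{proof}
A counter modulo $p$ replays the schedule of Theorem~\ref{thm:upper}. A scheduler with $j$ memory states produces a schedule with a period of at most $jP$.
\end{proof}

Goossens~\cite{Go} asked whether the initial $k$-sequences affect the period of a DBP schedule. If they count as real history, they can dictate the period to every scheduler.

\begin{Corollary}[Initial $k$-sequences]
Let $W=p_1+\dots+p_j$ with positive integers $p_i$. There are a system with the given firm constraints and additional hard tasks, and states $x^1,\dots,x^j$, such that the shortest period of an infinite schedule valid from $x^i$ is exactly $p_iP$.
\end{Corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:exact}(a) with a permutation $\pi$ of $X$ whose cycles have lengths $p_1,\dots,p_j$. Take $x^i$ on the $i$th cycle. The condition $a^0\preceq x^i$ forces $a^0=x^i$.
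\end{proof}

\section{A fixed number of unit tasks}\label{sec:unit}

The systems above use many hard tasks and large execution times. Exponential periods require neither. A \emph{unit} task has $T_i=C_i=D_i=1$.

\begin{Theorem}[Unit tasks]\label{thm:unit}
There are constants $n_0$ and $c>0$, and feasible systems of at most $n_0$ unit tasks with arbitrarily large $k=\max_ik_i$, in which every period of every feasible schedule is at least $2^{ck}$.
\end{Theorem}

The proof passes through the following model, due to Fotakis et al.~\cite{Fo}. Its three steps follow their outline: compute within a calendar, enforce the calendar with private primes, and turn days into slots. In their reduction every token period divides the period of the calendar. We need one fixed calendar to serve tokens of unbounded period, so we give different constructions, with full proofs. Notation is local to each proof.

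\begin{Definition}[Daily system]
A \emph{daily system} has hours $0,\dots,h-1$ and a finite multiset of \emph{tokens}. Each token has a \emph{type} $(J,e)$, with period $J\ge1$ and ascent bound $e\ge0$. A \emph{cell} is a pair of a day $t\in\Z$ and an hour.

A \emph{solution} makes each token present on one residue class of days modulo $J$, at hours $y(t)$ with $y(t+J)\le y(t)+e$, and uses no cell twice. We require it to have a \emph{period}: a common multiple $L$ of the token periods such that $y(t+L)=y(t)$ for all tokens.

A \emph{calendar} with period $M$ is a set $H$ of \emph{open} cells that is invariant under a shift by $M$ days. A solution \emph{in $H$} uses only open cells.
\end{Definition}

A token with $e=0$ is \emph{rigid}; by periodicity it keeps the same hour. Without a calendar, translations of the days and the reflection $(t,y)\mapsto(-t,h-1-y)$ preserve solutions and their periods.

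\subsection{A counter in a fixed calendar}

\begin{Lemma}\label{lem:counter}
There is a calendar $H$, with $h\ge3$ and odd period $M\ge3$, with the following property. For every $d>1$ with $d\equiv1\pmod M$, there is a multiset $\mathcal T_d$ of tokens of at most $20$ types, whose periods divide $Md$ and are not all smaller than $d$, such that $\mathcal T_d$ has a solution in $H$ and every period of such a solution is a multiple of $2^d$.
\end{Lemma}

\begin{proof}
\emph{The counter.} Let $S$ be an odd constant, fixed below, that will divide $M$. Put $d'=(d-1)/S$. Consider six bit sequences $f,b,g,b',g',b''$ indexed by $n\in\Z$, subject to:
\begin{itemize}
\item[(C1)] $b'_n=b_n\oplus(f_n\vee g_n)$ and $g'_n=b_n\wedge(f_n\vee g_n)$;
\item[(C2)] $g_{n+1}=g'_n$, \quad $b''_{n+d'}=b'_n$, \quad $b_{n+d-d'}=b''_n$;
\item[(C3)] $f_n=1$ on exactly one residue class modulo $d$.
\end{itemize}
Cut $\Z$ into segments of length $d$ that start where $f_n=1$. Read $b$ on each segment as a number, least significant bit first. Since $b_{n+d}=b'_n$, the conditions say that each number is the previous one plus $1$ modulo $2^d$, with carries $g$. So periodic solutions exist, and each of their periods is a multiple of $d2^d$.

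\emph{Rules.} Certain days are \emph{hubs}, numbered by $u\in\Z$. Hub $u=Sn+z$, with $0\le z<S$, is \emph{station} $z$ of \emph{step} $n$. The tokens form $s=20$ families. Each family has a \emph{stride} $\ell\in\{1,d\}$, and its tokens move from hub $u$ to hub $u+\ell$. As $\ell\equiv1\pmod S$, they visit the stations in cyclic order. No two tokens of one family may share a hub.

The hours of a hub form four zones $Y_j=[js,(j+1)s)$, $0\le j\le3$. At each station, a family is confined to a \emph{low} and a \emph{high} zone, by default $Y_0$ and $Y_1$.

A station can \emph{forbid} a conjunction of conditions on distinct families. For the condition ``low'' the family gets the zones $Y_2,Y_3$. For ``high'' it gets $Y_1,Y_2$. For ``present'' it gets only $Y_2$. We open one cell fewer in $Y_2$ than there are conditions, and all cells in the other zones. The tokens then fit exactly when the conjunction is false.

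A move from one station to the next is either \emph{free} or a \emph{hold}. In a hold, a low token must stay low. Moves are free unless stated otherwise. The families and stations are as follows.
\begin{enumerate}
\item For each of the six sequences $v$ and each bit $\varepsilon$, there is one token $[v,\varepsilon]$ of stride $1$. It holds on every move except the one from station $S-1$ to station $0$. The first six stations each forbid, for one $v$, that $[v,0]$ and $[v,1]$ are both high.
\item For each assignment of the six bits that violates (C1), a station forbids that the six corresponding tokens are all low.
\item For each equation $w_{n+\delta}=v_n$ of (C2) and each bit $\varepsilon$, there is a \emph{link} family of $\ell$ tokens of stride $\ell$. Here $\ell=1$ for the first equation and $\ell=d$ for the other two. The link has two adjacent stations. Its \emph{source} forbids ``$[v,\varepsilon]$ low and link high''. Its \emph{target} forbids ``link low and $[w,1-\varepsilon]$ low''. It holds on all moves from the source to the target.

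For the second equation the target follows the source, so the trip takes one move and covers $d=S\delta+1$ hubs. For the other two the target precedes the source, so the trip takes $S-1$ moves and covers $(S-1)\ell=S\delta-1$ hubs. In each case it leads from step $n$ to step $n+\delta$.
\item Two families of stride $d$ have $1$ and $d-1$ tokens. One station forbids ``the first is present and $[f,0]$ is low''. Another forbids ``the second is present and $[f,1]$ is low''.
\end{enumerate}
If necessary, we add a station that forbids nothing, to make $S$ odd.

Suppose that these rules are obeyed. Let $v_n$ be the least $\varepsilon$ for which $[v,\varepsilon]$ is low at the station given to $v$ in item 1, in step $n$. This token stays low for the rest of the step, so (C1) holds. Each link family is present at every hub, so (C2) holds. Since $S$ is coprime to $d$, item 4 gives $f_n=1$ on one class modulo $d$ and $f_n=0$ on $d-1$ classes. This is (C3).

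Conversely, take a periodic solution of (C1)--(C3). Keep $[v,\varepsilon]$ low in step $n$ exactly when $v_n=\varepsilon$. Let a link token copy that status at its source and keep it up to its target. Let the two families of item 4 reach their stations in the steps with $f_n=1$ and $f_n=0$, respectively. Then all rules are obeyed.

\emph{Enforcing the rules.} Take distinct primes $p_1,\dots,p_s\ge5$ with product $\Pi$, and put $M=S\Pi$ and $e=4s$. Hub $u$ is day $\Pi u$. Family $i$, of stride $\ell$, has type $(\ell\Pi/p_i,\,e)$. The days $\Pi u+j\Pi/p_i$, $1\le j<p_i$, are the \emph{private days} of family $i$ after hub $u$. All other days have no open cell.

The days of a token of family $i$ are multiples of $\Pi/p_i$. Otherwise they all avoid the multiples of some other prime $p_{i'}$. As the token's period is coprime to $p_i$, one of its days also avoids the multiples of $p_i$, and that day is closed. Since $\ell\equiv1\pmod M$, a token leaving hub $u$ therefore sees the cells of the private days $j=1,\dots,p_i-1$ in this order, and then reaches hub $u+\ell$.

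Let $a$ be the first allowed hour of the family at hub $u$, and $b$ its last allowed hour at the next station. For a free move, open on the $j$th private day the single hour
\[
a+e\quad(j=1),\qquad b-(p_i-j)e\quad(j\ge2).
\]
We call this the track $(a,b)$. It leads from hour $y$ to hour $y'$ exactly when $y\ge a$ and $y'\le b$.

For a hold, let $a_1>a$ be the first high hour at hub $u$, and $b_0<b$ the last low hour at the next station. Open the track $(a,b_0)$, and an upper track with hours
\[
a_1+je\quad(j\le p_i-2),\qquad b-e\quad(j=p_i-1).
\]
The upper track leads from $y$ to $y'$ exactly when $y\ge a_1$ and $y'\le b$. No token can climb from the lower track to the upper one. The first climb would need $a_1\le a$, and the last would need $b\le b_0$. Any other climb starts at an hour below $-2e$ and ends at a positive hour.

This enforces the zones and the holds. Every family has a free move, and its track has one cell per day, so two tokens of a family cannot share their hubs. Finally, we shift all hours to make them nonnegative. The calendar does not depend on $d$. A period of a solution is also a period of the sequences read from it, so it is a multiple of $2^d$.
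\end{proof}

\subsection{Removing the calendar}

For a multiset $\mathcal T$ of tokens, $\Lambda\mathcal T$ is obtained by multiplying all periods by $\Lambda$.

\begin{Lemma}\label{lem:calendar}
Let $H$ be a calendar with $h\ge3$ and odd period $M\ge3$. There are a finite multiset $\mathcal A$ of tokens and integers $\Lambda,Q$, with $Q$ coprime to $M$, such that the following holds for every $\mathcal T$ whose periods are coprime to $Q$. If $\mathcal T$ has a solution in $H$, then $\mathcal A\cup\Lambda\mathcal T$ has a solution. Every period of a solution of $\mathcal A\cup\Lambda\mathcal T$ is a period of a solution of $\mathcal T$ in $H$.
\end{Lemma}

\begin{proof}
\emph{Construction.} Let $H$ have $\eta$ cells per $M$ days. Choose odd numbers $\alpha,\beta,\gamma>2\eta+1$, pairwise coprime and coprime to $M$. Put $\Lambda=2\alpha\beta\gamma$, $B=2\alpha\beta M$ and
\[
V=\{(\Lambda t+jB,\,y):(t,y)\in H,\ j\in\Z\}.
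\]
A \emph{class modulo $B$} of cells consists of one hour on one residue class of days. The set $V$ consists of $\eta$ such classes. Its cells on days divisible by $\gamma$ form the set $\Lambda H=\{(\Lambda t,y):(t,y)\in H\}$.

Each token of $\mathcal A$ gets a \emph{base} that divides $\gamma B$, and a set of cells called its \emph{plan}. Below, $p$ ranges over $\{\alpha,\beta,\gamma,M\}$. All tokens are rigid except the probes.
\begin{itemize}
\item A \emph{brick}, of base $B$, for each class modulo $B$ on even days outside $V$. Its plan is that class.
\item A \emph{post} $r_y$, of base $2$, for each hour $y$. Its plan is hour $y$ on the odd days.
\item A \emph{grid token} $g_{p,z,y}$, of base $2p$, for each $z\in\Z_p$ and each hour $y$. Its plan is hour $y$ on the odd days $t\equiv z\pmod p$.
\item A \emph{probe}, of base $2$, for each $p$ and each map $f$ from $\Z_p$ to the hours. Its plan is hour $f(t\bmod p)$ on each odd day $t$. Its ascent bound is $e_f=\max_z(f(z+2)-f(z))$.
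\item A \emph{marker}, of odd base $\gamma B/2$, for each class modulo $\gamma B$ in $V\setminus\Lambda H$. Its plan is the class modulo $\gamma B/2$ that contains this class.
\end{itemize}
Two of these tokens are \emph{rivals} if their plans are disjoint. Give each pair of non-rivals its own prime, congruent to $1$ modulo $\gamma B$. Let $Q$ be the product of these primes, and $Q_u$ the product of those of the pairs that contain $u$. The period of $u$ is its base times $Q_u$. Rivals have coprime factors $Q_u$. Bricks are rivals of all other tokens, so their period is $B$.

\emph{First claim.} For each pair of non-rivals, restrict one token to the days congruent to $0$, and the other to the days congruent to $1$, modulo their prime. Let each token follow its plan on its remaining days. There is no collision. A probe respects its ascent bound because $Q_u\equiv1\pmod p$. The cells of $\Lambda H$ stay free for $\Lambda\mathcal T$.

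\emph{Second claim.} Fix a solution. The \emph{shadow} of a rigid token of $\mathcal A$ is the class, modulo its base, that contains its cells. By the Chinese remainder theorem (CRT), rivals have disjoint shadows.

\emph{Step 1: columns.} Call a class modulo $2$ a \emph{column}; there are $2h$ of them. The shadows of the posts are $h$ distinct columns. The bricks lie in the other $h$ columns, and by counting they leave exactly $\eta$ \emph{vacant} classes modulo $B$ there.

A class modulo $2p$ meets at least $\min(\alpha,\beta)>2\eta$ classes modulo $B$. So a grid token cannot lie in a column of bricks. Since $g_{p,z,y}$ is a rival of every post except $r_y$, it lies in the column of $r_y$. Fix $p$, and let $\pi_y(z)$ be the residue modulo $p$ of the days of $g_{p,z,y}$. These tokens are pairwise rivals, so $\pi_y$ is a permutation of $\Z_p$. Their shadows cover the columns of the posts.

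\emph{Step 2: probes.} Fix the probe $u$ of a map $f$, and a residue $\rho\in\Z_p$. By the count in Step 1, there is a day $t\equiv\rho\pmod p$, of the same parity as the days of $u$, such that neither day $t$ nor day $t+2$ has a vacant cell.

The tokens $g_{p,z,y}$ with $y\ne f(z)$ are rivals of each other and of $u$. None of their shadows meets both days. By the CRT, $u$ is present on a day $t'\equiv t\pmod{\gamma B}$ with the following property. Those of these tokens whose shadow meets day $t$ are present on day $t'$. Those whose shadow meets day $t+2$ are present on the next day of $u$, which is $t'+2Q_u\equiv t+2\pmod{\gamma B}$.

On each of these two days, $u$ must therefore lie in the shadow of a token $g_{p,z,f(z)}$. As $\rho$ is arbitrary, the map $z\mapsto\pi_{f(z)}(z)$ is onto, hence bijective, and all posts $r_{f(z)}$ have the parity of $u$.

This holds for every $f$. So all posts have the same parity, and their hours $\chi(y)$ form a permutation. Moreover $\pi_y(z)\ne\pi_{y'}(z')$ whenever $z\ne z'$, so all $\pi_y$ equal one permutation $\pi$. Let $\theta(z)=\pi^{-1}(\pi(z)+2)$, which is a cycle of length $p$. The ascent bounds of the probes give
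\begin{equation}\label{eq:probe}
\chi(f(\theta(z)))-\chi(f(z))\le e_f\qquad\text{for all $f$ and $z$.}
\end{equation}

\emph{Step 3: alignment.} Take $f$ with range $\{y,y+1\}$, so that $e_f=1$. Along the cycle $\theta$, the map $f$ changes value in both directions. So~\eqref{eq:probe} gives $|\chi(y+1)-\chi(y)|=1$. Thus $\chi$ is the identity or the reversal. After reflecting the solution if necessary, it is the identity.

Suppose that $\theta(z)\ne z+2$. Take $f(z)=0$, $f(\theta(z))=2$ and $f=1$ elsewhere. Then $e_f=1$, which contradicts~\eqref{eq:probe}. So $\pi$ is a translation, for each $p$. After one translation of the days, chosen by the CRT, the shadow of every post and every grid token equals its plan.

\emph{Step 4: the calendar.} The shadow of a marker meets odd days. Its rivals among the posts fix its hour, and its rivals among the grid tokens fix its days modulo each $p$. So its shadow equals its plan. Each class modulo $B$ of $V$ meets the plan of a marker, so it is vacant. The bricks therefore fill all cells on even days outside $V$.

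Let a token of $\Lambda\mathcal T$, of period $\Lambda J$, be present on day $t$, and suppose that $\Lambda$ does not divide $t$. If $t$ is odd, the $h$ cells of that day lie in the shadows of the posts. If $t$ is even, they lie in shadows of bricks and markers. In both cases these $h$ tokens are pairwise rivals. Since $\Lambda JM$ is a multiple of $\gamma B$ and is coprime to $Q$, they are all present on some day $t+j\Lambda JM$. That leaves no cell for our token, a contradiction.

So $\Lambda$ divides $t$, and the bricks confine the token to $\Lambda H$. Dividing the days by $\Lambda$ gives a solution of $\mathcal T$ in $H$. Every period of the original solution is a period of this one.
\end{proof}

\subsection{From days to slots}

\begin{Lemma}\label{lem:slots}
Let a daily system with $h\ge3$ hours and $s$ types have a solution, and let $J^*$ be the least common multiple of its token periods. There is a feasible system of at most $s+3$ unit tasks with the following properties. Its largest window $k$ is at least the largest token period and at most $c_hJ^*$, where $c_h$ depends only on $h$. If one of its feasible schedules has period $L$, then the daily system has a solution of period at most $Lk^{s+3}$.
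\end{Lemma}

\begin{proof}
We may assume that all ascent bounds are at most $h$. As in~\cite{KM}, we first fill the spare capacity: we add tokens of type $(J^*,h)$ until $\sum1/J=h$, where the sum is over all tokens. A solution still exists, because the number of free cells on a day depends only on that day modulo $J^*$.

Put $F=h(h+1)$, $G=hF+1$ and $Z=GF$. There are two \emph{walls}, with constraints $(F-h,F)$ and $((G-1)h,Z)$. The $\mu$ tokens of a type $(J,e)$ become one task with constraint $(\mu,JZ+e)$.

To schedule these tasks, map cell $(t,y)$ to slot $tZ+y$. Give the first wall the slots whose residue modulo $F$ is at least $h$. Give the second wall all other slots that are not images of cells. Each token has gaps of at most $JZ+e$, so the schedule is feasible.

Conversely, extend the periodic part of a feasible schedule to $\Z$. Split each task except the first wall into $m_i$ \emph{threads}, by dealing out its slots in turn. A thread has gaps of at most $k_i$. We identify the threads of a type with its tokens. All threads, and the first wall, have period $L'=LZ\prod_im_i$.

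\emph{Counting.} A \emph{hole} is a slot that is not given to the first wall. Let there be $U$ holes per $L'$ slots. Any $F$ consecutive slots contain at most $h$ holes, and the shortfalls of the $L'$ windows of one period sum to $\Delta=hL'-FU\ge0$.

Put $g_u=Z$ for a thread $u$ of the second wall, and $g_u=JZ$ for a token. Then $\sum_u1/g_u=h/F$. If $u$ has $v_u$ slots per period, put $\delta_u=L'-v_ug_u$, which is a multiple of $F$. From $\sum_uv_u\le U$ we get
\begin{equation}\label{eq:count}
\Delta/F\le\sum_u\delta_u/g_u .
\end{equation}
For the second wall, $\delta_u\le0$. We claim that $\delta_u\le F\Delta$ for every token.

Call a hole $t$ a \emph{slip} if $t+F$ is not a hole. The window $[t+1,t+F]$ then has a shortfall, so there are at most $\Delta$ slips per period. An interval that contains holes of $h+1$ distinct residues modulo $F$ contains a slip. Otherwise these holes would propagate into the $F$ slots that follow the interval.

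Now let $\delta_u=wF>0$. Let $t_0<t_1<\cdots$ be consecutive slots of $u$, and put $\phi_j=t_j-jg_u$. Then $\phi_j\equiv t_j\pmod F$, $\phi_{j+1}\le\phi_j+h$ and $\phi_{v_u}=\phi_0+wF$. For $0\le l<w(h+1)$, let $j_l$ be the first index with $\phi_{j_l}\ge\phi_0+lh$. Then $\phi_{j_l}<\phi_0+(l+1)h$, so these indices increase strictly and stay below $v_u$. Any $h+1$ consecutive values of $l$ give distinct residues modulo $F$. We obtain $w$ disjoint intervals within one period, each containing a slip. Hence $w\le\Delta$, as claimed.

The tokens have $\sum1/g_u=h/Z$, so~\eqref{eq:count} gives $\Delta/F\le\Delta h/G$. As $G>hF$, we get $\Delta=0$. Then all $\delta_u\le0$, and~\eqref{eq:count} forces all $\delta_u=0$.

\emph{Recovering the days.} The holes now have period $F$, and each thread of the second wall has all its gaps equal to $Z$. The remaining slots form $h$ classes modulo $Z$. Since $Z>h^2$, after a translation they are the slots $tZ+o_y$, where $0=o_0<\dots<o_{h-1}<Z-h$. We regard slot $tZ+o_y$ as cell $(t,y)$.

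A token has gaps of at most $JZ+h$, so it advances by at most $J$ days at a time. Since $\delta_u=0$, it always advances by exactly $J$ days. A move from hour $y$ to a later hour $y'$ then satisfies $y'-y\le o_{y'}-o_y\le e$. This is a solution of period $L'/Z\le Lk^{s+3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
Take $H$ from Lemma~\ref{lem:counter}, and $\mathcal A,\Lambda,Q$ from Lemma~\ref{lem:calendar}. Let $d>1$ with $d\equiv1\pmod{MQ}$. The periods of $\mathcal T_d$ divide $Md$, so they are coprime to $Q$. Hence $\mathcal A\cup\Lambda\mathcal T_d$ has a solution, and every period of every solution is at least $2^d$.

This daily system has a bounded number of types, and $J^*=O(d)$. Lemma~\ref{lem:slots} gives a feasible system of at most $n_0$ unit tasks with $k=\Theta(d)$. Every period $L$ of a feasible schedule satisfies $Lk^{n_0}\ge2^d$. For large $d$, this gives $L\ge2^{ck}$.
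\end{proof}

\section{Conclusion}\label{sec:concl}

A free choice of scheduler lowers the bound~\eqref{eq:old} to $W$ hyper-periods, and a horizon of $N$ hyper-periods decides feasibility. With additional hard tasks, both values are exact for every list of constraints. The period remains exponential in the windows for a fixed number of unit tasks.

\paragraph{Future work.}
Our constant $n_0$ is very large, and we do not know the least number of unit tasks that can force an exponential period. Theorem~\ref{thm:real} relies on non-preemptive execution, and we do not know whether $W$ is attained by preemptive systems. It also remains open whether a system that DBP can schedule may force a period of $W$ hyper-periods on every scheduler.

\end{document}
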